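# A Duality-Free Proof of the Newsvendor Representation for Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed, Çakmak and Shapiro showed that, for nonnegative demand and any real valued coherent risk measure, the newsvendor objective is an affine function plus a multiple of the integral of a single distribution function. We prove this theorem in a few lines from the axioms, with neither the dual representation nor integration by parts. Once a linear term is removed and the objective is rescaled, what remains is a convex function that is bounded on the positive half-line. The distribution function is one plus its slope. The same bound shows that this distribution has a finite mean. We also give a short self-contained proof of their finite horizon basestock and $(s,S)$ theorems, for independent demands, assuming that the dynamic program is well defined and the policy levels exist. The definition of the reorder point needs a small correction.

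**Key words:** newsvendor problem, coherent risk measures, convex functions, inventory models, $(s,S)$ policies

## 1 Introduction

A risk neutral newsvendor orders a quantile of the demand distribution. Ahmed, Çakmak and Shapiro [1] showed that a quantile rule survives when the expectation is replaced by an arbitrary coherent risk measure, provided the demand is nonnegative and its distribution is replaced by an auxiliary one. More explicit solutions are known for narrower classes: conditional-value-at-risk [4], law invariant coherent measures [3], and distortion functionals under moment ambiguity [5]. The purpose of this paper is to simplify the proof of the general result, Theorem 1 of [1].

Let $\mathcal Z$ be a linear space of random variables containing the constants. Following Artzner et al. [2], a function $\rho:\mathcal Z\to\mathbb R$ is a *coherent risk measure* if, for all $Z,Z'\in\mathcal Z$:

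**A1.** *Convexity:* $\rho[\theta Z+(1-\theta)Z']\le\theta\rho[Z]+(1-\theta)\rho[Z']$ for $\theta\in[0,1]$.

**A2.** *Monotonicity:* $Z\le Z'$ implies $\rho[Z]\le\rho[Z']$.

**A3.** *Translation equivariance:* $\rho[Z+a]=\rho[Z]+a$ for $a\in\mathbb R$.

**A4.** *Positive homogeneity:* $\rho[aZ]=a\rho[Z]$ for $a>0$.

Inequalities are read pointwise, or almost surely if $\mathcal Z$ consists of equivalence classes. Axiom A4 forces $\rho[0]=0$, so it also holds for $a=0$. We assume no topology on $\mathcal Z$ and no law invariance.

The simplest earlier proof of the general theorem that we know is the one in [1]. It writes $\rho$ as a supremum of expectations by the dual representation theorem, and integrates each expectation by parts. It then differentiates the resulting supremum of integrals. Finally, it identifies the limiting slope through upper and lower growth estimates, the lower one by averaging a distribution function from the dual set.

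We keep from [1] the idea of obtaining the auxiliary distribution as the derivative of a convex function. The general correspondence between convex functions and distributions is classical; see Rockafellar and Royset [8]. The other three steps can be dropped. We write the cost in terms of the sales $\min\{x,D\}$, as is customary in profit formulations, and apply A2 to the inequality

$$0\le\min\{x,D\}\le D\qquad(x\ge0).$$

The only outside fact needed, which [1] also uses, belongs to one-variable calculus [7, Theorem 24.1 and Corollary 24.2.1]:

> If $r:\mathbb R\to\mathbb R$ is convex, then its right derivative $r'$ is finite, nondecreasing and right continuous, and $r(x)=r(0)+\int_0^x r'(t)\,dt$ for every $x$.

Section 2 contains the proof and its consequences. Section 3, which is independent of it, treats the multi-period policy theorems of [1]. There the method is Scarf's $k$-convexity [9], and we claim only a compact presentation.

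## 2 The single period newsvendor problem

### 2.1 The models

We use the notation of [1]. The unit ordering cost $c_0$, salvage value $c_1$, backorder penalty $b$ and holding cost $h$ are nonnegative, with $b+h>0$. The discount factor is $\gamma\in(0,1]$. An order $x$ followed by a demand $d$ costs $cx+\Psi(x,d)$, where $c:=c_0-\gamma c_1$ and

$$\Psi(x,d):=\gamma c_1d+b[d-x]_++h[x-d]_+ .$$

The demand is a random variable $D\ge0$. We assume that $D$ and the costs $cx+\Psi(x,D)$ belong to $\mathcal Z$, as is necessary for the theorem to make sense. The risk averse problem is

$$\operatorname*{Min}_{x\in\mathbb R}\ \big\{\psi(x):=\rho[cx+\Psi(x,D)]\big\}.\tag{2.1}$$

The min-max problem is a special case. Let $\mathcal A$ be a nonempty family of distributions on $[0,\infty)$ with uniformly bounded means. Then $\rho[Z]:=\sup_{F\in\mathcal A}\mathbb E_F[Z]$ plainly satisfies A1–A4 on the Borel functions of at most linear growth on $[0,\infty)$, and we take $D$ to be the identity.

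### 2.2 Optimal solution structure

**Theorem 1** ([1, Theorem 1]). *In the setting of Section 2.1, let $\rho$ be any coherent risk measure and put $\beta:=(b+\gamma c_1)/(b+h)$. There is a cumulative distribution function $\bar F$, depending only on $\rho$, $\beta$ and the demand $D$, such that $\bar F(t)=0$ for $t<0$ and, for all $x\in\mathbb R$,*

$$\psi(x)=(b+\gamma c_1)\rho[D]+(c-b)x+(b+h)\int_{-\infty}^x\bar F(t)\,dt.\tag{2.2}$$

**Proof.** Since $[d-x]_+=d-\min\{x,d\}$ and $[x-d]_+=x-\min\{x,d\}$, axioms A3 and A4 give

$$\psi(x)=(c+h)x+(b+h)\,r(x),\qquad r(x):=\rho\big[\beta D-\min\{x,D\}\big].\tag{2.3}$$

The argument of $\rho$ is convex in $x$, so $r$ is convex by A2 and A1. Now $\min\{x,D\}$ equals $x$ when $x\le0$, and lies between $0$ and $D$ when $x\ge0$. Hence, by A2–A4,

$$r(x)=\beta\rho[D]-x\quad(x\le0),\qquad\quad \rho[(\beta-1)D]\le r(x)\le\rho[\beta D]\quad(x\ge0).\tag{2.4}$$

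Put $\bar F:=1+r'$. This function is nondecreasing and right continuous, and it vanishes on $(-\infty,0)$. The monotone function $r'$ tends to $0$ at $+\infty$, since any other limit would make $r$ unbounded on $[0,\infty)$. Thus $\bar F$ is a distribution function. Integrating $r'=\bar F-1$ gives $r(x)=\beta\rho[D]-x+\int_{-\infty}^x\bar F(t)\,dt$, which turns (2.3) into (2.2). ■

The quantile rule of [1] follows at once. Let $\kappa:=(b-c)/(b+h)$.

**Corollary 1.1.** *If $\kappa\in(0,1)$, the set of optimal solutions of (2.1) is the nonempty compact interval*

$$\big[\inf\{t:\bar F(t)\ge\kappa\},\ \sup\{t:\bar F(t)\le\kappa\}\big].$$

*If $\kappa=0$, every $x\le0$ is optimal.*

**Proof.** By (2.2), $\psi(x)=\psi(0)+(b+h)\int_0^x(\bar F(t)-\kappa)\,dt$, and the integrand is nondecreasing. ■

The bound (2.4) also shows that the risk averse objective is, up to a constant, a finite expected cost.

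**Corollary 1.2.** *A random variable $\bar D$ with distribution function $\bar F$ satisfies $\mathbb E[\bar D]\le\rho[D]$, and*

$$\psi(x)=\mathbb E\big[cx+\Psi(x,\bar D)\big]+(b+\gamma c_1)\big(\rho[D]-\mathbb E[\bar D]\big).$$

**Proof.** By (2.4) and the subadditivity of $\rho$, which follows from A1 and A4,

$$\mathbb E[\bar D]=\int_0^\infty(1-\bar F(t))\,dt=r(0)-\lim_{x\to\infty}r(x)\le\rho[\beta D]-\rho[(\beta-1)D]\le\rho[D].$$

Also $\mathbb E[\min\{x,\bar D\}]=\int_0^x(1-\bar F(t))\,dt=\beta\rho[D]-r(x)$ for every $x$. Substitute this into (2.3), and compare with the expectation of

$$cx+\Psi(x,\bar D)=(c+h)x+(b+h)\big(\beta\bar D-\min\{x,\bar D\}\big).\qquad\blacksquare$$

Axiom A4 served in the proof of Theorem 1 only to move constants outside $\rho$. If $\rho$ satisfies just A1–A3, define $r$ using the functional $Z\mapsto\rho[(b+h)Z]/(b+h)$, which again satisfies A1–A3. The same proof gives (2.2) with constant term $\rho[(b+\gamma c_1)D]$, and $\bar F$ may then depend on $b+h$ as well.

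Note also that $\bar F$ need not be one of the distributions in the dual set. Let $D$ take the values $0$ and $1$, let $\rho$ be the maximum over these two scenarios, and let $0<\beta<1$. Then $r(x)=[\beta-x]_+$. Hence $\bar F$ is the point mass at $\beta$, a value that the demand never takes.

## 3 The multi-period problem

### 3.1 The models

In period $t=0,\dots,T$ the inventory is raised from $y$ to $x\ge y$ at cost $k\delta(x-y)+c_t(x-y)$. Here $k\ge0$, $\delta(0)=0$, and $\delta(u)=1$ for $u>0$. The demands $D_t$ are independent. The holding and backorder cost is $\Psi_t(x,d):=b_t[d-x]_++h_t[x-d]_+$, with $b_t+h_t\ge0$, so that $\Psi_t$ is convex in $x$.

Given risk measures $\rho_t$, the dynamic programming equations of [1] start from $V_{T+1}(y):=-c_{T+1}y$ and read

$$\Lambda_t(x):=c_tx+\rho_t\big[\Psi_t(x,D_t)+\gamma V_{t+1}(x-D_t)\big],\tag{3.1}$$

$$V_t(y):=-c_ty+\inf_{x\ge y}\big\{k\delta(x-y)+\Lambda_t(x)\big\}.\tag{3.2}$$

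As in [1], we take these equations to be well defined: each $V_t$ is finite, and the arguments of $\rho_t$ lie in its domain. A policy is *optimal* if it attains the infimum in (3.2) for all $t$ and $y$.

### 3.2 Optimal policy structure

**Theorem 2** (cf. [1, Theorems 3 and 5]). *In the setting of Section 3.1, let each $\rho_t$ satisfy A1–A3. Suppose that, for each $t$, the point $S_t$ minimizes $\Lambda_t$ and the point $s_t\le S_t$ satisfies $\Lambda_t(s_t)=k+\Lambda_t(S_t)$. Then it is optimal to order up to $S_t$ when $y\le s_t$, and to order nothing otherwise. In particular, for $k=0$ the basestock policy $\max\{y,S_t\}$ is optimal.*

The condition $s_t\le S_t$ is missing from formula (3.19) of [1], which takes the largest root of $\Lambda_t(s)=k+\Lambda_t(S_t)$. It cannot be omitted. For $T=0$, $D_0=0$, $c_0=c_1=0$ and $b_0=h_0=k=1$, we have $\Lambda_0(x)=|x|$. The largest root is $1$, and the resulting rule would lower the inventory from $1$ to $0$.

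We use Scarf's notion in its standard convex combination form (cf. [6]). A function $f:\mathbb R\to\mathbb R$ is *$k$-convex* if, whenever $x<z<y$ and $z=\theta x+(1-\theta)y$,

$$f(z)\le\theta f(x)+(1-\theta)\big(f(y)+k\big).\tag{3.3}$$

Equivalently,

$$\frac{f(z)-f(x)}{z-x}\le\frac{f(y)+k-f(z)}{y-z}.\tag{3.4}$$

The property is preserved by shifting the argument, multiplying by $\gamma\in(0,1]$, and adding a convex function. The next lemma is classical (see [9, 10]); we include a proof for completeness.

**Lemma 1.** *If $\Lambda$ is $k$-convex and $W(y):=\inf_{x\ge y}\{k\delta(x-y)+\Lambda(x)\}$ is finite for all $y$, then $W$ is $k$-convex.*

**Proof.** Fix $x<z<y$ and $\theta$ as in (3.3). Take any decisions $x'\ge x$ and $y'\ge y$, with costs

$$u:=k\delta(x'-x)+\Lambda(x'),\qquad v:=k\delta(y'-y)+\Lambda(y').$$

It suffices to show that $W(z)\le\theta u+(1-\theta)(v+k)$, and then to take infima over $x'$ and $y'$.

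Ordering from $z$ up to $y'$ gives $W(z)\le v+k$, so we may assume $u<W(z)$. Then $x'<z$, since otherwise $u=k+\Lambda(x')\ge W(z)$. Using $W(z)\le\Lambda(z)$, $\Lambda(x')\le u$, $\Lambda(y')\le v$ and (3.4) for $\Lambda$, we obtain

$$0<\frac{W(z)-u}{z-x}\le\frac{\Lambda(z)-\Lambda(x')}{z-x'}\le\frac{\Lambda(y')+k-\Lambda(z)}{y'-z}\le\frac{v+k-W(z)}{y-z}.$$

This rearranges to the required inequality. ■

**Proof of Theorem 2.** The linear function $V_{T+1}$ is $k$-convex. Suppose that $V_{t+1}$ is $k$-convex. Then $Z_x:=\Psi_t(x,D_t)+\gamma V_{t+1}(x-D_t)$ satisfies (3.3) in every scenario. By A2, A1 and A3,

$$\rho_t[Z_z]\le\rho_t\big[\theta Z_x+(1-\theta)(Z_y+k)\big]\le\theta\rho_t[Z_x]+(1-\theta)\big(\rho_t[Z_y]+k\big).$$

Hence $\Lambda_t$ is $k$-convex, and so is $V_t$ by Lemma 1. By backward induction this holds for every $t$.

Now fix $t$ and drop the subscript. Every positive order costs at least $k+\Lambda(S)=\Lambda(s)$.

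If $y>s$, then for any $x>y$ inequality (3.3) at the points $s<y<x$ gives

$$\Lambda(y)\le\theta\Lambda(s)+(1-\theta)\big(\Lambda(x)+k\big)\le\Lambda(x)+k.$$

Thus ordering nothing is optimal.

If $y\le s$, ordering up to $S$ costs at most $\Lambda(s)$, so it remains to check that $\Lambda(y)\ge\Lambda(s)$. This is clear when $y=s$ or $s=S$. Otherwise (3.3) at the points $y<s<S$ reads $\Lambda(s)\le\theta\Lambda(y)+(1-\theta)\Lambda(s)$ with $\theta>0$, which gives the claim.

For $k=0$, take $s_t=S_t$. ■
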